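\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Gc}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{On the time needed for controllability in projections\\ of linear quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
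Boussa\"id, Caponigro and Chambrion showed that, under a Lie--Galerkin condition, a two-valued control can assign the first $N$ coordinates of a quantum state exactly, provided that a part of norm $\eps>0$ is left on the other levels. We show that this proviso cannot be dropped, and we estimate the control time as $\eps\to0$. In a one-dimensional trap growing at most like $|x|^a$, $0<a<2$, with a localized coupling, targets away from the free orbit require a time at least $c(\log 1/\eps)^{(2-a)/(2+a)}$. Conversely, for rank-one couplings satisfying the Lie--Galerkin condition and eigenvalues $\lambda_k\ge ck^\alpha$, $0<\alpha<1$, a time $C(\log1/\eps)^{1-\alpha}$ suffices. Both exponents are optimal. For the quantum bouncer driven by a Gaussian barrier at a generic height, the transfer from the first excited state to the ground state takes a time of exact order $(\log1/\eps)^{1/3}$.
\end{abstract}

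\section{Introduction}

\subsection{Control of quantum systems in projections}

Let $\Hc$ be a complex Hilbert space. We study the equation
\begin{equation}\label{LS}\tag{LS}
i\partial_t\psi=H(u)\psi,\qquad \psi(0)=\psi_0,
\end{equation}
in which the control $u$ switches between two self-adjoint Hamiltonians $H(0)$ and $H(1)$ with bounded difference.

The attainable sets of such a system are meagre \cite{BMS82,BCC20}. On the other hand, the Lie--Galerkin condition of \cite{BCS14} gives approximate controllability, and also exact controllability in projections, a notion that goes back to \cite{AS05}. The latter was proved in \cite{CS18} for bilinear systems, and by Boussa\"id, Caponigro and Chambrion \cite{BCC24} for two-valued controls. Their theorem concerns a unit vector $\psi_0$ that is a finite combination of eigenstates of $H(0)$. It states that the projection of $\psi(T)$ on the first $N$ levels can be given any value $\xi$ with $\|\xi\|<1$.

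The excluded case $\|\xi\|=1$ contains the transfers between eigenstates. Meagreness says nothing about such particular targets, and for a particle in a box there are exact controllability results with $L^2$ controls \cite{BL10}. It is thus natural to ask whether the strict inequality is needed and, if so, how the control time depends on the \emph{leakage} $\eps=(1-\|\xi\|^2)^{1/2}$.

Known upper bounds on the time are of two kinds. Averaging methods give explicit times that grow like a power of the inverse error \cite{Cha12,Duc17}. Nersesyan and Nersisyan \cite{NN12} prove local exact controllability in infinite time on rectangles, with exponentially decaying controls of arbitrary sign. Truncating these gives, locally, a time $O(\log1/\eps)$, and this is the closest predecessor of our construction. The cancellation of leakage by pulse shaping is also familiar for models with few levels \cite{MGRW09}, where iteration leads to exponentially small errors \cite{HG26}. For rank-one couplings, Lonigro \cite{Lon27} has recently characterized approximate controllability, without an upper bound on the time. The lower bounds of \cite{BCT14,BBS21,Lon27} show that the minimal time is positive, but they do not diverge as the accuracy increases. Finally, a dense spectrum is known to obstruct exact controllability of the \emph{linearized} equation \cite{BCKL09}.

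We prove that the strict inequality is needed, and we find the order of the minimal time for two classes of systems. The exponent has a heuristic explanation. If $\lambda_k\approx k^\alpha$, a control of duration $T$ resolves about $T^{1/(1-\alpha)}$ levels, and each resolved level lowers the leakage by a constant factor. The main difficulty is to attain this rate for the nonlinear problem with nonnegative controls. We solve the linearized problem in spaces of superexponentially decaying functions, at the price of a fixed loss of decay. The loss is recovered because the quadratic terms decay faster than their factors.

Section~\ref{sec:lower} contains the lower estimate and Section~\ref{sec:upper} the construction of the controls. The general results are deduced in Section~\ref{sec:proofs}, and Section~\ref{sec:ex} treats two Schr\"odinger equations with control potentials.

\subsection{Framework and definition of propagators}

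The following hypothesis is in force throughout.

\begin{assumption}\label{ass:1}
The operator $H_0=H(0)$ is self-adjoint and has an orthonormal basis $\Phi=(\phi_k)_{k\ge1}$ of eigenvectors, with eigenvalues $0<\lambda_1<\lambda_2<\cdots$ tending to infinity. The operator $B=H(1)-H(0)$ is bounded and self-adjoint.
\end{assumption}

A \emph{bang-bang} control is a function $u:[0,T]\to\{0,1\}$ with finitely many switches. For these controls \eqref{LS} coincides with the bilinear equation
\begin{equation}\label{BSE}\tag{BSE}
i\partial_t\psi=(H_0+u(t)B)\psi .
\end{equation}
Its unitary propagator $\Upsilon^u_t$ is defined for every real $u\in L^1$ by
\begin{equation}\label{duhamel}
\Upsilon^u_t\psi_0=e^{-itH_0}\psi_0-i\int_0^tu(\tau)e^{-i(t-\tau)H_0}B\Upsilon^u_\tau\psi_0\,d\tau .
\end{equation}

\subsection{Notation}

The scalar product is linear in its second argument. We write $\Lc_n=\operatorname{span}\{\phi_1,\dots,\phi_n\}$, $\Sc_n$ for its unit sphere and $\Pi_n$ for the orthogonal projection onto it. We set $B_{kj}=\langle\phi_k,B\phi_j\rangle$, and $H_0^{(n)}$, $B^{(n)}$ are the compressions to $\Lc_n$. The Fourier transform is $\hat f(z)=\int f(t)e^{izt}dt$, and $\langle x\rangle=(1+x^2)^{1/2}$. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

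\subsection{Main results}

For $\sigma\ge0$, let $\mathcal E_\sigma$ be the matrix obtained from $B^{(n)}$ by keeping only the entries with $|\lambda_k-\lambda_j|=\sigma$. Let $\Xi_n$ be the set of gaps $\sigma\in\{|\lambda_k-\lambda_j|:j,k\le n\}$ such that $B_{kj}=0$ whenever $j\le n<k$ and $\lambda_k-\lambda_j=\sigma$. Under Assumption~\ref{ass:1} we have $0\in\Xi_n$, and the condition of \cite{BCC24} reads as follows.

\begin{definition}
The \emph{Lie--Galerkin condition holds at order $n$} if the Lie algebra generated by $iH_0^{(n)}$ and the $i\mathcal E_\sigma$, $\sigma\in\Xi_n$, contains $\mathfrak{su}(n)$. The \emph{Lie--Galerkin condition} holds if this is so for infinitely many $n$.
\end{definition}

For $\xi\in\Lc_N$ with $\|\xi\|<1$, set $\eps(\xi)=(1-\|\xi\|^2)^{1/2}$ and
\[
T_N(\psi_0,\xi)=\inf\{T:\ \Pi_N\Upsilon^u_T\psi_0=\xi\text{ for some bang-bang control }u\}.
\]
The lower bound holds in two situations.

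\begin{assumption}\label{ass:2}
One of the following holds.
\begin{itemize}
\item[(a)] $H_0=-\partial_x^2+V$ on $L^2(\R)$, or on $L^2(0,\infty)$ with the Dirichlet condition. Here $V\to\infty$ at infinity and $0\le V\le C(1+|x|)^a$ with $0<a<2$. Moreover $\|B\one_{|x|>r}\|\le Ce^{-cr^2}$ for $r>0$. We then set $\alpha=2a/(2+a)$.
\item[(b)] $B=\langle b,\cdot\rangle b$ with $|\langle\phi_k,b\rangle|\ge e^{-Ck}$, and $\lambda_{k+1}-\lambda_k\asymp k^{\alpha-1}$ with $0<\alpha<1$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:2} hold and let $N\ge1$. There are $c,\eps_0>0$ with the following property. If $\psi_0\in\Sc_N$, $0<\eps<\eps_0$, and
\[
T\le c(\log1/\eps)^{1-\alpha},\qquad \|u\|_{L^1(0,T)}\le1/\eps,\qquad\|(I-\Pi_N)\Upsilon_T^u\psi_0\|\le\eps,
\]
then $\|\Pi_N\Upsilon^u_T\psi_0-e^{-iTH_0}\psi_0\|\le\sqrt\eps$.

In particular, if $u\in L^1(0,T)$ and both $\psi_0$ and $\Upsilon^u_T\psi_0$ lie in $\operatorname{span}\Phi$, then $\Upsilon^u_T\psi_0=e^{-iTH_0}\psi_0$.
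\end{theorem}

Section~\ref{sec:generic} gives systems that satisfy both Assumption~\ref{ass:2} and the hypotheses of \cite{BCC24}. The theorem of that paper therefore becomes false if $\|\xi\|=1$ is allowed.

\begin{theorem}\label{thm:upper}
Let $B$ have rank one, let $\lambda_k\ge ck^\alpha$ with $0<\alpha<1$, and let the Lie--Galerkin condition hold. For every $N$ and every unit vector $\psi_0\in\operatorname{span}\Phi$ there is $C$ such that
\begin{equation}\label{upper}
T_N(\psi_0,\xi)\le C\Big(\log\frac2{\eps(\xi)}\Big)^{1-\alpha}\qquad\text{for all }\xi\in\Lc_N\text{ with }\|\xi\|<1.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let $B$ have rank one and let the Lie--Galerkin condition hold. Suppose Assumption~\ref{ass:2}(b), or Assumption~\ref{ass:2}(a) with $V\ge c|x|^a$. Let $\psi_0,\psi_1\in\Sc_N$, with $\psi_1$ outside the closure of $\{e^{-itH_0}\psi_0:t\ge0\}$. Then
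\[
T_N(\psi_0,\xi)\asymp\big(\log1/\eps(\xi)\big)^{1-\alpha}\qquad\text{as }\xi\to\psi_1,\ \|\xi\|<1.
\]
\end{corollary}

The same rate is attained by a multiplication operator, for one transition of the quantum bouncer.

\begin{theorem}\label{thm:bouncer}
Let $H(u)=-\partial_x^2+x+u\,e^{-(x-x_0)^2}$ on $L^2(0,\infty)$, with the Dirichlet condition. For every $x_0\in\R$ outside a countable set,
\[
T_1(\phi_2,\xi)\asymp\big(\log1/\eps(\xi)\big)^{1/3}\qquad\text{as }\eps(\xi)\to0,\ \xi\in\C\phi_1 .
\]
\end{theorem}

\section{Lower bounds for the bilinear Schr\"odinger equation}\label{sec:lower}

The next estimate says that a short control cannot act on the low levels without acting on the high ones.

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{ass:2} hold and let $N\ge1$. There is $C_0>0$ such that for every $K>0$ there are $c_0,m_0>0$ with the following property. For every integer $m\ge m_0$, every $T\le c_0m^{1-\alpha}$, $u\in L^1(0,T)$ and $\psi_0\in\Sc_N$, the vector $d=\Upsilon^u_T\psi_0-e^{-iTH_0}\psi_0$ satisfies
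\[
\|\Pi_Nd\|\le e^{C_0m}\big(\|(I-\Pi_N)d\|+e^{-Km}\|u\|_{L^1}\big).
\]
\end{proposition}

It suffices to bound $\langle\phi_j,d\rangle$ for each $j\le N$.

\subsection{Localized couplings}

\begin{proof}[Proof in case (a)]
We first check that, for $r\ge1$,
\begin{equation}\label{tail}
\|\one_{|x|>r}\phi_j\|\ge\exp(-Cr^{1+a/2}).
\end{equation}
Take $\phi_j$ real and $\rho^2=Cr^a\ge1+\sup_{[0,r+1]}|V-\lambda_j|$. The function $Z=\rho^2\phi_j^2+\phi_j'^2$ satisfies $|Z'|\le2\rho Z$, so $Z\ge ce^{-2\rho(r+1)}$ on $[r,r+1]$. On this interval $\int\phi_j'^2\le C\int(\phi_j^2+\phi_j''^2)$, whence $\int Z\le C\rho^4\int\phi_j^2$. This gives \eqref{tail}.

We use the Davies--Gaffney estimate in complex time \cite[Proposition~2.2, Theorem~3.3]{CoS08}: for open sets $U,U'$ at distance $\delta$ and $\re z>0$,
\[
\|\one_Ue^{-zH_0}\one_{U'}\|\le\exp\big(-\tfrac14\delta^2\re(1/z)\big).
\]
Put $r=m^{2/(2+a)}$ and $\tau=c_0m^{1-\alpha}$ with $c_0\le1$. Then $r^2/\tau=m/c_0$, and $\tau\ge\max(T,N)$ for large $m$. Let $Q$ be the polynomial of degree less than $N$ with $Q(e^{-\lambda_k})=\delta_{jk}$ for $k\le N$. Set
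\[
w=\frac{\one_{|x|>r}\phi_j}{\|\one_{|x|>r}\phi_j\|},\qquad v=Q(e^{-H_0})e^{-\tau H_0}w .
\]
Then $\|v\|\le C$. For $0\le t\le T$, the vector $e^{itH_0}v$ is a fixed combination of the $e^{-zH_0}w$ with $z=\tau+l-it$, $0\le l<N$, and $\re(1/z)\ge1/(5\tau)$. Splitting at $|x|=r/2$, we get
\[
\|Be^{itH_0}v\|\le C\big(e^{-r^2/(80\tau)}+e^{-cr^2}\big)\le e^{-Km}
\]
if $c_0$ is small and $m$ is large. By \eqref{duhamel}, $|\langle v,d\rangle|\le e^{-Km}\|u\|_{L^1}$. On the other hand, by \eqref{tail},
\[
|\langle v,\Pi_Nd\rangle|=e^{-\tau\lambda_j}\|\one_{|x|>r}\phi_j\|\,|\langle\phi_j,d\rangle|\ge e^{-Cm}|\langle\phi_j,d\rangle|,
\]
with $C$ independent of $K$. The estimate follows.
\end{proof}

\subsection{Rank-one couplings}

Here the density obstruction of \cite{BCKL09} applies to the full equation, and interpolation makes it quantitative.

\begin{proof}[Proof in case (b)]
Let $F(x)=\int_0^Te^{ixt}u(t)\langle b,\Upsilon^u_t\psi_0\rangle dt$. By \eqref{duhamel}, $|\langle\phi_k,d\rangle|=|\langle\phi_k,b\rangle F(\lambda_k)|$. Also $|F^{(m)}|\le\|b\|\|u\|_{L^1}T^m$ on $\R$.

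For $m\ge N$, interpolate $F$ at $\lambda_{m+1},\dots,\lambda_{2m}$. These nodes are $cm^{\alpha-1}$-separated and lie, together with $\lambda_j$, in $[0,Cm^\alpha]$. At the nodes, $|F|\le e^{Cm}\|(I-\Pi_N)d\|$. The moduli of the Lagrange polynomials at $\lambda_j$ have sum at most
\[
\sum_{l=1}^m\frac{(Cm)^{m-1}}{(l-1)!\,(m-l)!}\le e^{Cm}.
\]
The interpolation remainder at $\lambda_j$ is at most
\[
\|b\|\|u\|_{L^1}\frac{(CTm^\alpha)^m}{m!}\le\|b\|\|u\|_{L^1}(Cec_0)^m .
\]
It remains to choose $c_0$ with $Cec_0\le e^{-K}$.
\end{proof}

\section{Pulses without leakage}\label{sec:upper}

We fix $n\ge2$. A \emph{sector} is a set $S(\vartheta,\rho)=\{z:|\arg z|<\vartheta,\ |z|>\rho\}$ with $0<\vartheta<\pi/2$ and $\rho>0$. The following hypothesis says that $B$ acts at high energy like an operator of rank one.

\begin{assumption}\label{ass:3}
We have $\lambda_k\ge ck^\alpha$ with $0<\alpha<1$, and $B_{kj}\ne0$ for $j\le n<k$. For the domain $\Vc$ of some nonnegative power of $H_0$, the following hold.
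\begin{itemize}
\item[(i)] The operators $(H_0-z)^{-1}B$ are bounded on $\Vc$, uniformly for $|\im z|\ge1$.
\item[(ii)] There are a sector $S$, a real $\gamma$, nonzero numbers $c_1,\dots,c_n$, and holomorphic maps $\ell:S\to\Vc^*$, $\Gamma:S\to\C$ with
\[
\|\ell(z)\|\le C|z|^{-\gamma}e^{C|\im z|},\qquad|\Gamma(z)|\le C|z|^\gamma .
\]
For all large $k$, the form $\langle\phi_k,B\,\cdot\rangle$ on $\Vc$ is a multiple of $\ell(\lambda_k)$, and $\Gamma(\lambda_k-\lambda_j)\,\ell(\lambda_k)\phi_j=c_j$ for $j\le n$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:abstract}
Let Assumption~\ref{ass:3} and the Lie--Galerkin condition at order $n$ hold. Then \eqref{upper} holds for every $\psi_0\in\Sc_n$ and $N<n$.
\end{theorem}

The proof occupies this section. We use the conjugate exponents $p=1/(1-\alpha)$ and $q=1/\alpha$, and we write complex frequencies as $z=x-is$. For a pair $A=(A_-,A_+)\in[0,\infty)^2$, let $\Lambda_A(s)=A_\pm|s|^q$ for $\pm s\ge0$. A number $A$ is identified with the pair $(A,A)$.

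\subsection{Interpolation at the spectral gaps}

For $r>1$, let $\Gc_r$ be the class of entire functions with $|F(z)|\le Ce^{C|z|^r}$ on $\C$ and $|F(x)|\le Ce^{-c|x|^r}$ on $\R$. We need two classical facts \cite[Chapter~IV]{GS68}. First, such a function satisfies
\begin{equation}\label{GS}
|F(x-is)|\le M\exp(-c|x|^r+C|s|^r)
\end{equation}
for some $M,c,C$. Second, the Fourier transform exchanges $\Gc_p$ and $\Gc_q$. This is seen by shifting the line of integration, which turns \eqref{GS} into a bound of the same form, proportional to $M$, whose other constants depend only on $c,C,r$.

Let
\[
\Omega=\{\lambda_k-\lambda_j:j\le n,\ k>j\}\cup\{\lambda_k:k\ge1\}\cup\{k^\alpha:k\ge1\}\subset(0,\infty).
\]
Then $\#(\Omega\cap(0,r])\asymp r^q$ for $r\ge1$. Fix an integer $m>q/2$ and put
\[
\chi(z)=1-\Big(1-\frac{\sin^2\pi z}{\pi^2z^2}\Big)^m,\qquad E(z)=\prod_{\omega\in\Omega}\chi(z/\omega).
\]
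We have $\log|\chi(z)|\le C\min(|z|,|z|^{2m})$, so $|E(z)|\le e^{C|z|^q}$ because $1<q<2m$. On $\R$ we have $0\le\chi\le1$ and $\sup_{|x|\ge1}\chi<1$. Hence $E\in\Gc_q$. The function $E$ is even, $E(0)=1$, and $E$ vanishes on $\pm\Omega$.

Dividing $zE(z)$ by the appropriate power of $z-\omega$, we obtain for each $\omega\in\Omega$ a function $e_\omega\in\Gc_p$ with
\[
\hat e_\omega(\omega)=1,\qquad\hat e_\omega=0\ \text{ on the rest of }\Omega\cup\{0\}\cup(-\Omega).
\]

The next lemma uses the $\bar\partial$ method of interpolation \cite{BT79}, with a weighted Cauchy kernel as in \cite{BA82}.

\begin{lemma}\label{lem:J}
For every sector $S$ there is $D_0$ such that, for every pair $A$, there is a linear operator $J$ with the following property. If $G$ is holomorphic on $S$ and $|G(x-is)|\le Me^{\Lambda_A(s)}$, then $JG$ is entire, $JG=\one_SG$ on $\pm\Omega$, and
\[
|JG(x-is)|\le|(\one_SG)(x-is)|+CM\exp\big(-c|x|^q+\Lambda_{A+D_0}(s)\big).
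\]
\end{lemma}

\begin{proof}
Let $S=S(\vartheta,\rho)$. Since $|\chi|\to\infty$ in the angles $\vartheta/2\le|\arg z|\le\vartheta$, there are $0<\vartheta_1<\vartheta_2<\vartheta$ such that $\chi$ has no zero with $\vartheta_1\le|\arg z|\le\vartheta_2$. There $\log|\chi|\ge-C\min(1,|z|^{2m})$, and so $|E|\ge e^{-C|z|^q}$. Choose $\rho<\rho_2<\rho_1$ such that $E$ has no zero with $\rho<|z|\le\rho_1$.

Put $U_l=S(\vartheta_l,\rho_l)$. Let $0\le\eta\le1$ be smooth with bounded gradient, equal to $1$ on $U_1$ and supported in $\overline{U_2}$. Then $\eta=\one_S$ on $\pm\Omega$. On $\overline{U_2}\setminus U_1$ we have $|\zeta|\le C(1+|\im\zeta|)$, so
\[
|1/E(\zeta)|\le C|\zeta|^{-2}e^{D_1|\im\zeta|^q}
\]
there, with $D_1$ depending only on $S$. Let $\Lambda=\Lambda_{A+D_1}$, write $s'=-\im\zeta$, and define
\[
v(z)=\frac1\pi\int_\C\frac{G\,\bar\partial\eta}{E}(\zeta)\,\frac{e^{i\Lambda'(s')(z-\zeta)}}{z-\zeta}\,d^2\zeta .
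\]
The exponential is entire in $z$ and equals $1$ at $z=\zeta$. Its modulus is $e^{\Lambda'(s')(s-s')}\le e^{\Lambda(s)-\Lambda(s')}$, by convexity. Hence $|v(x-is)|\le CMe^{\Lambda(s)}$ and $\bar\partial v=G\bar\partial\eta/E$. Thus $JG=\eta G-Ev$ is entire and has the required values. The bound follows from \eqref{GS} for $E$.
\end{proof}

The sign constraint on the control is met by means of the following function.

\begin{lemma}\label{lem:pos}
There is $g_*\in\Gc_p$, positive on $\R$, with $\int g_*=1$ and $\hat g_*=0$ on $\pm\Omega$.
\end{lemma}

\begin{proof}
The function $G=(\hat E)^2*e^{-|t|^p}$ belongs to $\Gc_p$, and $G(t)\ge ce^{-2|t|^p}$ since $\hat E$ is real on $\R$. By \eqref{GS}, $|\hat G(z)|\le Ce^{-c|z|^q}$ on a sector containing $\Omega$. Apply Lemma~\ref{lem:J} on this sector, with $A=0$, to $L\hat G(Lz)$, and call the result $\hat w_L$. Then
\[
|\hat w_L(x-is)|\le\delta_L\exp(-c|x|^q+D_0|s|^q),
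\]
where $\delta_L\to0$ as $L\to\infty$. So $w_L\in\Gc_p$ and $|w_L(t)|\le C\delta_Le^{-c|t|^p}$, with $c,C$ independent of $L$. For large $L$ the function $G(t/L)-2\re w_L(t)$ is positive. Its Fourier transform vanishes on $\pm\Omega$, and we normalize it.
\end{proof}

\subsection{Spaces of controls}

Let $R\ge1$. For $f$ with values in $\R$, $\C$ or $\Vc$, put
\[
[f]_s=\big\|\langle x\rangle e^{R|x|}\,\widehat{e^{st}f}(x)\big\|_{L^2(dx)},\qquad\|f\|_A=\sup_{s\in\R}e^{-\Lambda_A(s)}[f]_s .
\]
Let $X_A$ be the Banach space defined by this norm. It increases with $A_-$ and $A_+$, which govern the decay at $-\infty$ and $+\infty$. For $f\in X_A$ the transform $\hat f$ is entire and $\widehat{e^{st}f}(x)=\hat f(x-is)$.

For a number $A>0$, define $A^*$ by $\sup_s(st-A|s|^q)=A^*|t|^p$. It is a strictly decreasing function of $A$. Since $\|f(t)\|\le Ce^{-st}[f]_s$ for all $s$,
\begin{equation}\label{decay}
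\|f(t)\|\le C\|f\|_A\,e^{-A^*|t|^p}.
\end{equation}
By the Paley--Wiener theorem, $[f]_s<\infty$ means that $e^{st}f$ is holomorphic for $|\im t|<R$ with bounded $H^1$ norms on horizontal lines, and $[f]_s$ is equivalent to the supremum of these norms. As $H^1(\R)$ is an algebra, $[fg]_s\le C[f]_{s/2}[g]_{s/2}$ for scalar $f$. Therefore multiplication is a bounded map
\begin{equation}\label{product}
X_A\times X_A\to X_{\kappa A},\qquad\kappa=2^{1-q}<1 .
\end{equation}
This is the gain that will compensate for the losses. Likewise, for entire $\Theta$,
\begin{equation}\label{mult}
[\Theta f]_{s+s'}\le C\,[f]_s\sup_{|\im t|\le R+1}\|e^{s't}\Theta(t)\| .
\end{equation}
In particular, multiplication by $y_\psi(t)=e^{-itH_0}\psi$, $\psi\in\Lc_n$, is bounded from $X_A(\R)$ to $X_A(\Vc)$.

Let $\theta_+(t)=\int_{-\infty}^tg_*$ and $\theta_-=1-\theta_+$. For $f\in X_A(\Vc)$ define
\[
K_\pm f(t)=-i\int_{\pm\infty}^te^{-i(t-\tau)H_0}Bf(\tau)\,d\tau,\qquad\mathcal Kf=\theta_-K_-f+\theta_+K_+f .
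\]

\begin{lemma}\label{lem:theta}
For every sufficiently large $D$, independently of $R$, the following hold. We have $g_*\in X_D$. Multiplication by $\theta_-$ is bounded from $X_A$ to $X_{(A_-,D)}$, and multiplication by $\theta_+$ from $X_A$ to $X_{(D,A_+)}$. If $A_\pm\ge D$, then $\mathcal K$ is bounded on $X_A(\Vc)$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{GS} for $\hat g_*$. On the strip $|\im t|\le R+1$ the function $\theta_-$ is bounded, and it is $O(e^{-c(\re t)^p})$ for $\re t\ge0$, with $c$ independent of $R$. So on this strip both $e^{st}\theta_-$ for $s\ge0$ and $e^{(s+1)t}\theta_-$ for $s\ge-1$ are bounded by $Ce^{D|s|^q}$. By \eqref{mult}, $[\theta_-f]_s\le C[f]_s$ for $s\le0$, and $[\theta_-f]_s\le Ce^{Ds^q}[f]_0$ for $s\ge0$.

For $\im z>0$ we have $\widehat{K_-f}(z)=(z-H_0)^{-1}B\hat f(z)$. By Assumption~\ref{ass:3}(i), $[K_-f]_s\le C[f]_s$ for $s\le-1$. For $s\ge-1$, \eqref{mult} gives $[\theta_-K_-f]_s\le Ce^{D|s|^q}[K_-f]_{-1}$. The terms with $\theta_+$ are symmetric.
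\end{proof}

\subsection{The linearized problem}

For $F\in X_A(\Vc)$, let $\mu_k(F)=\langle\phi_k,B\hat F(\lambda_k)\rangle$. If $r$ is scalar and $\psi=\sum_{j\le n}\psi^j\phi_j$, then
\begin{equation}\label{moments}
\mu_k(ry_\psi)=\sum_{j\le n}B_{kj}\,\psi^j\,\hat r(\lambda_k-\lambda_j).
\end{equation}

\begin{lemma}\label{lem:R}
There is $D$ such that every $\psi_*\in\Sc_n$ admits an $R\ge1$ with the following property. For every pair $A$ there are bounded real-linear operators $\Rc_\psi:X_A(\Vc)\to X_{A+D}(\R)$, depending smoothly on $\psi\in\Lc_n$ near $\psi_*$, such that
\[
\mu_k\big((\Rc_\psi F)\,y_\psi\big)=\mu_k(F)\qquad\text{for all }k>n .
\]
\end{lemma}

\begin{proof}
\emph{High levels.} Let $Y_A^\beta$ be the Banach space of entire functions with norm
\[
\sup_se^{-\Lambda_A(s)}\|\langle x\rangle^\beta e^{Rx}G(x-is)\|_{L^2(dx)}.
\]
The mean value inequality on unit discs gives
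\[
\|G(x-is)\|\le C\|G\|\,\langle x\rangle^{-\beta}e^{-Rx}e^{\Lambda_{A+1}(s)} .
\]
On the sector $S$ of Assumption~\ref{ass:3} we have $x>0$ and $|z|\asymp\langle x\rangle$. Put $D'=D_0+2$. By Lemma~\ref{lem:J}, used with the pair $A+2$, the maps
\[
G\mapsto J(\ell G):\ Y^1_A(\Vc)\to Y^{1+\gamma}_{A+D'},\qquad G\mapsto J(\Gamma G):\ Y^{1+\gamma}_A\to Y^1_{A+D'}
\]
are bounded for every $A$. They remain bounded if $e^{Rx}$ is replaced by $e^{R|x|}$ in the target norms.

The shift $G\mapsto G(\cdot-\lambda)$, $\lambda\in\R$, has norm at most $(2\langle\lambda\rangle)^{|\beta|}e^{R\lambda}$ on $Y_A^\beta$. Define
\[
\Delta_\psi G=\sum_{j\le n}c_j\psi^jG(\cdot-\lambda_j),
\]
and let $j_0$ be the largest index with $\psi_*^{j_0}\ne0$. After factoring out the term $j_0$, the operator $\Delta_{\psi_*}$ is the identity plus a combination of shifts with $\lambda<0$. Choose $R$ so large that this combination has norm less than $1$ on all the spaces $Y^{1+\gamma}_A$. Then $\Delta_\psi$ is invertible on these spaces for $\psi$ near $\psi_*$, with smooth inverse. Set
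\[
G=\Delta_\psi^{-1}J(\ell\hat F),\qquad\hat w=J(\Gamma G),\qquad r=\Rc^0_\psi F=2\re w .
\]
Since $[\bar w]_s=[w]_s$, the map $\Rc^0_\psi$ is bounded from $X_A(\Vc)$ to $X_{A+2D'}(\R)$. As $\hat w$ vanishes on $-\Omega$, we have $\hat r=\Gamma G$ on $\Omega\cap S$. Hence there is $k_0\ge n$, depending only on the system, such that for $k>k_0$
\[
\ell(\lambda_k)\,\widehat{ry_\psi}(\lambda_k)=\sum_{j\le n}c_j\psi^jG(\lambda_k-\lambda_j)=\ell(\lambda_k)\hat F(\lambda_k).
\]
Thus $\mu_k(ry_\psi)=\mu_k(F)$ for $k>k_0$.

\emph{Remaining levels.} For $d=(d_k)_{n<k\le k_0}\in\C^{k_0-n}$, let $r_d=2\re\sum d_ke_{\lambda_k-\lambda_{j_0}}$. Choose $k_1$ with $\lambda_{k_1}\ge\lambda_{k_0}+\lambda_n$. By \eqref{moments}, $\mu_l(r_dy_\psi)=0$ for $l>k_1$. Put
\[
r_{d,\psi}=r_d-\Rc^0_\psi\Big(\sum_{k_0<l\le k_1}\frac{\mu_l(r_dy_\psi)}{B_{l1}}\,e_{\lambda_l}\phi_1\Big).
\]
Then $\mu_l(r_{d,\psi}y_\psi)=0$ for all $l>k_0$. Only finitely many functions $e_\omega$ occur. They lie in one space $X_{D''}$, with $D''$ independent of $\psi_*$ and $R$, and we use here the operator $\Rc^0_\psi$ attached to that space.

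At $\psi=\psi_*$, \eqref{moments} shows that $d_k$ contributes to $\mu_l(r_dy_\psi)$ only for $l\le k$. Thus $r_{d,\psi_*}=r_d$, and the map $d\mapsto(\mu_k(r_{d,\psi}y_\psi))_{n<k\le k_0}$ is triangular, with nonzero diagonal $B_{kj_0}\psi_*^{j_0}$. It remains invertible for $\psi$ near $\psi_*$. We take $\Rc_\psi F=\Rc^0_\psi F+r_{d,\psi}$, where $d$ corrects the equations $n<k\le k_0$, and $D=D''+2D'$.
\end{proof}

\subsection{Tracking of admissible matrices}

For $\nu>0$ we use, as in \cite{BCC24}, the matrices
\[
\mathcal W=\{\mathcal E_0\}\cup\{\mathcal E_0+\nu\mathcal E_\sigma:\ \sigma\in\Xi_n,\ \sigma\ne0\}.
\]

\begin{proposition}\label{prop:pulse}
There are $\nu,h_0,c,C>0$ and a finite open cover of $\Sc_n$ with the following property. For every member $\mathcal U$ of the cover and every $M\in\mathcal W$ there is a continuous map $\Psi:[0,h_0]\times\mathcal U\to\Sc_n$ with
\begin{equation}\label{euler}
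\|\Psi(h,\psi)-e^{-ihM}\psi\|\le Ch^2 .
\end{equation}
Moreover, for every $L>0$ there are bang-bang controls $w$ on $[0,2L]$, depending continuously on $(h,\psi)$ in $L^1$, such that
\begin{equation}\label{trunc}
\|\Upsilon^w_{2L}\,e^{iLH_0}\psi-e^{-iLH_0}\Psi(h,\psi)\|\le Ce^{-cL^p}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the leading term.} Fix $D>0$ such that Lemmas~\ref{lem:theta} and~\ref{lem:R} hold and $e_\sigma\in X_D$ for $0\ne\sigma\in\Xi_n$. Fix a number $A$ with
\[
\kappa A\ge2D,\qquad\kappa A+D\le A-3D .
\]
Let $G$ be the probability density proportional to $\exp(-(A-2D)^*|t|^p)$. Set $g_\pm=g_**(\one_{\pm t>0}G)$ and $g=g_-+g_+$. Since $(A-D)^*<(A-2D)^*$, we have $\int e^{st}G\le Ce^{(A-D)|s|^q}$. Also $[g_\pm]_s\le[g_*]_s\int_{\pm t>0}e^{st}G$. Hence
\[
g_-\in X_{(A,D)},\qquad g_+\in X_{(D,A)}.
\]
Since $(A-3D)^*>(A-2D)^*$,
\begin{equation}\label{below}
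g(t)\ge c\,G(|t|+1)\ge c\exp\big(-(A-3D)^*|t|^p\big).
\end{equation}
If $M=\mathcal E_0+\nu\mathcal E_\sigma$, we add $2\nu\re e_\sigma$ to $g_+$ and to $g$. By \eqref{decay}, the last lower bound in \eqref{below} persists if $\nu$ is small. None of these choices depends on $R$. By \eqref{moments} and the definition of $\Xi_n$, for every $\psi\in\Lc_n$,
\begin{equation}\label{first}
\mu_k(g_\pm y_\psi)=0\quad(k>n),\qquad\sum_{j\le n}\mu_j(gy_\psi)\phi_j=M\psi .
\end{equation}

\emph{Step 2: the equations.} Fix $\psi_*\in\Sc_n$ and take $R$ from Lemma~\ref{lem:R}. The parameters are $h\in\R$ near $0$ and $\psi_-\in\Lc_n$ near $\psi_*$. The unknowns are $\psi_+\in\Lc_n$ near $\psi_*$ and $F\in X_{\kappa A}(\Vc)$. Write $y_\pm=y_{\psi_\pm}$ and put
\[
u_\pm=hg_\pm-\Rc_{\psi_\pm}(\theta_\pm F),\qquad u=u_-+u_+,\qquad f=u_-y_-+u_+y_++F .
\]
The operators $\Rc$ are those attached to $X_{(\kappa A,D)}\ni\theta_-F$ and $X_{(D,\kappa A)}\ni\theta_+F$. By Lemma~\ref{lem:R} and \eqref{first},
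\begin{equation}\label{noleak}
\mu_k(f)=0\qquad\text{for all }k>n .
\end{equation}
We solve the system
\begin{align}
\psi_+&=\psi_--i\sum_{j\le n}\mu_j(f)\phi_j,\label{eq1}\\
F&=u\,\mathcal Kf+(\theta_+u_--\theta_-u_+)(y_+-y_-).\label{eq2}
\end{align}
We have $u_-\in X_{(A,2D)}$ and $u_+\in X_{(2D,A)}$. So $\theta_+u_-$ and $\theta_-u_+$ lie in $X_{2D}\subset X_{\kappa A}$. Also $u$, $f$ and $\mathcal Kf$ lie in $X_A$, so $u\mathcal Kf\in X_{\kappa A}$ by \eqref{product}. The right-hand sides thus define a smooth map into the real Banach space $\Lc_n\times X_{\kappa A}(\Vc)$.

For $h=0$, the pair $(\psi_+,F)=(\psi_-,0)$ is a solution. At this point the right side of \eqref{eq2} has zero differential, since each term is a product of two vanishing factors. The right side of \eqref{eq1} has zero derivative in $\psi_+$, because $f=0$ whenever $h=0$ and $F=0$. The differential with respect to the unknowns is therefore nilpotent.

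The implicit function theorem gives a solution depending smoothly on $(h,\psi_-)$ near $(0,\psi_*)$. For it, $F$, $\psi_+-\psi_-$, $u_\pm$ and $f$ are $O(h)$, locally uniformly in $\psi_-$. Then \eqref{eq2} gives $\|F\|_{\kappa A}=O(h^2)$, so $f=hgy_-+O(h^2)$ in $X_A$. With $\Psi(h,\psi_-)=\psi_+$, \eqref{euler} follows from \eqref{first} and \eqref{eq1}.

Moreover $\|u-hg\|_{A-3D}=O(h^2)$, by the choice of $A$. By \eqref{decay} and \eqref{below}, $|u-hg|\le Ch^2g$ on $\R$. Hence $0\le u\le1$ for small $h\ge0$.

\emph{Step 3: the trajectory.} By \eqref{noleak} and \eqref{eq1},
\[
K_-f-K_+f=-ie^{-itH_0}\sum_{k\ge1}\mu_k(f)\phi_k=y_+-y_- .
\]
So we may define
\[
y=y_-+K_-f=y_++K_+f=\theta_-y_-+\theta_+y_++\mathcal Kf .
\]
The last expression and \eqref{eq2} give
\[
uy=u_-y_-+u_+y_++(\theta_+u_--\theta_-u_+)(y_+-y_-)+u\mathcal Kf=f .
\]
Thus $y=y_-+K_-(uy)$, which means that $y$ solves \eqref{BSE} on $\R$. By \eqref{decay} for $f$,
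\[
\|y(\pm L)-y_\pm(\pm L)\|\le Ce^{-cL^p}.
\]
In particular $\|\psi_+\|=\|\psi_-\|$, and \eqref{trunc} holds with $u(\cdot-L)$ in place of $w$. The finite cover comes from the compactness of $\Sc_n$.

\emph{Step 4: bang-bang approximation.} We use the construction of \cite{BCC24}. Divide $[0,2L]$ into $k$ equal intervals. On each of them, let $w$ be first $0$ and then $1$, with the same integral as $u(\cdot-L)$. Then $w$ depends continuously on $u$ in $L^1$, and the primitives of the two controls differ by at most $2L/k$.

The set of measurable functions $[0,2L]\to[0,1]$ is weakly compact in $L^1$, and its weak topology is given by the uniform distance between primitives. By \cite[Theorem~3.6]{BMS82}, weak $L^1$ convergence of controls implies strong convergence of solutions. So the restriction of the propagator to $\Lc_n$ is uniformly continuous on this set. It suffices to take $k$ large, depending only on $L$.
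\end{proof}

\subsection{Normal controllability and a fixed point argument}

The last step follows the scheme of \cite{CS18,BCC24}, with a number of pulses independent of $\eps$.

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Fix $\psi_*\in\Sc_n$. The matrices $iM$, $M\in\mathcal W\cup\{H_0^{(n)}\}$, generate $\mathfrak{su}(n)$ or $\mathfrak u(n)$. By normal controllability on compact groups \cite{JS72,Sus76}, there are $M_1,\dots,M_k$ in this set such that the map
\[
(0,\infty)^k\to\Sc_n,\qquad(t_1,\dots,t_k)\mapsto e^{-it_kM_k}\cdots e^{-it_1M_1}\psi_0,
\]
takes the value $\psi_*$ at a point where it is a submersion. Let $\zeta\mapsto(t_l(\zeta))_l$ be a smooth right inverse on a closed spherical cap $Q$ centred at $\psi_*$. Let $\varpi$ be the real orthogonal projection of $\Lc_n$ onto the tangent space of $\Sc_n$ at $\psi_*$. We take $Q$ small, so that $\varpi$ maps it homeomorphically onto a ball of radius $r<1/2$.

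Let $\delta>0$ be such that every ball of radius $\delta$ in $\Sc_n$ lies in a member of the cover of Proposition~\ref{prop:pulse}. Shrinking $Q$, we may assume that each intermediate point
\[
e^{-i\tau t_l(\zeta)M_l}e^{-it_{l-1}(\zeta)M_{l-1}}\cdots e^{-it_1(\zeta)M_1}\psi_0,\qquad0\le\tau\le1,
\]
stays within $\delta/2$ of its value at $\zeta=\psi_*$.

Let $m$ be a large integer, and let $L>0$ satisfy
\begin{equation}\label{rec}
\|e^{-iLH_0^{(n)}}-I\|\le m^{-2}.
\end{equation}
The factors with $M_l=H_0^{(n)}$ are realized by $u=0$. We replace each other factor by $m$ steps
\[
\psi\mapsto e^{-iLH_0}\,\Psi\big(t_l(\zeta)/m,\ e^{-iLH_0}\psi\big).
\]
By \eqref{euler} and \eqref{rec}, one step differs from the unitary map $e^{-it_l(\zeta)M_l/m}$ by $O(m^{-2})$. By induction, the accumulated deviation is $O(1/m)$, uniformly in $L$ and $\zeta$. We fix $m$ so large that $t_l(\zeta)/m\le h_0$ and that this deviation, plus $m^{-2}$, is less than $\min(\delta/2,r/8)$. At each step a single member of the cover then serves for all $\zeta\in Q$, so the construction is continuous in $\zeta$.

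Concatenate the corresponding bang-bang controls, and let $P(\zeta)\in\Hc$ be the state reached from $\psi_0$. The map $P$ is continuous, and the duration is at most $2kmL+C$. By \eqref{trunc} and unitarity, $P(\zeta)$ is within $Ckm\,e^{-cL^p}$ of the point of $\Sc_n$ produced by the steps above.

Let $\xi\in\Lc_N$, $\|\xi\|<1$, and put $\eps=\eps(\xi)$ and $\psi_1=\xi+\eps\phi_n\in\Sc_n$. Suppose that $\psi_1\in Q$ and $\|\varpi\psi_1\|<r/2$. By almost periodicity, the solutions $L$ of \eqref{rec} have bounded gaps. So we can choose $L\le C(\log2/\eps)^{1/p}$ with $Ckm\,e^{-cL^p}\le\min(\eps,r/8)$. Then, on $Q$,
\[
\|P(\zeta)-\zeta\|\le r/4,\qquad\eta(\zeta):=\|(I-\Pi_n)P(\zeta)\|\le\min(\eps,r/8).
\]
The vector $Z(\zeta)=\xi+(\eps^2-\eta(\zeta)^2)^{1/2}\phi_n$ has the same norm as $\Pi_nP(\zeta)$, and $\|Z(\zeta)-\psi_1\|\le r/8$. Hence the continuous map
\[
\varpi\zeta\mapsto\varpi\big(\zeta-\Pi_nP(\zeta)+Z(\zeta)\big)
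\]
sends the ball $\varpi Q$ into itself. By Brouwer's theorem, $\varpi\Pi_nP(\zeta)=\varpi Z(\zeta)$ for some $\zeta\in Q$. The vectors $\Pi_nP(\zeta)$ and $Z(\zeta)$ have equal norms and positive real components along $\psi_*$, so they coincide. Since $N<n$, we get $\Pi_NP(\zeta)=\xi$.

Finitely many of the sets $\{\psi_1\in Q:\|\varpi\psi_1\|<r/2\}$ cover $\Sc_n$. As $1/p=1-\alpha$, this proves \eqref{upper}.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Proposition~\ref{prop:lower} with $K=7C_0$ and $m=\lfloor\log(1/\eps)/(3C_0)\rfloor$. It gives $\|\Pi_Nd\|\le\eps^{-1/3}(\eps+C\eps^{4/3})\le\sqrt\eps$ for small $\eps$. For the last claim, choose $N$ such that both states lie in $\Lc_N$ and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $B=\pm\langle b,\cdot\rangle b$. If $\langle b,\phi_k\rangle=0$, then $\phi_k$ is a common eigenvector of $H_0^{(n)}$ and all the $\mathcal E_\sigma$ for every $n\ge k$. This contradicts the Lie--Galerkin condition. So Assumption~\ref{ass:3} holds for every $n$, with $\Vc=\Hc$, $\ell=\langle b,\cdot\rangle$, $\Gamma=1$ and $\gamma=0$. We apply Theorem~\ref{thm:abstract} at an order $n>N$ where the Lie--Galerkin condition holds and $\psi_0\in\Lc_n$.
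\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $\xi$ near $\psi_1$, the distance from $\xi$ to the free orbit exceeds $\sqrt{\eps(\xi)}$, so Theorem~\ref{thm:lower} gives the lower bound. In case (b), $\lambda_k\ge ck^\alpha$ by summation. In case (a), Neumann bracketing at $|x|=(\lambda/c)^{1/a}$ shows that at most $1+C\lambda^{1/2+1/a}=1+C\lambda^{1/\alpha}$ eigenvalues lie below $\lambda$. So Theorem~\ref{thm:upper} applies in both cases.
\end{proof}

\section{Schr\"odinger equations with a control potential}\label{sec:ex}

\subsection{Subquadratic traps with a polarizability term}\label{sec:generic}

A standard genericity argument (compare \cite{MS10}) shows that our hypotheses are compatible with those of \cite{BCC24}.

\begin{proposition}\label{prop:generic}
Let $0<a<2$. There are a potential $V$ on $\R$, with $V-|x|^a$ bounded and nonnegative, and bounded real functions $W,b$ supported in $[-1,1]$, such that the Lie--Galerkin condition holds for $H_0=-\partial_x^2+V$, both with $B=W$ and with $B=\langle b,\cdot\rangle b$.
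\end{proposition}

\begin{proof}
Start from $V_0=|x|^a$, with real eigenfunctions. On $(1,\infty)$ the function $w=\phi_k^2$ satisfies
\[
-\tfrac14w''+V_0w+\tfrac12\int_x^\infty V_0'w=\lambda_kw .
\]
Indeed the difference of the two sides has zero derivative, and it is the sum of an integrable function and of one tending to $0$. The eigenvalues being distinct, the $\phi_k^2$ are linearly independent.

By Baire's theorem there is a positive $V_1\in L^\infty$ with $\int V_1\sum n_k\phi_k^2\ne0$ for every nonzero, finitely supported integer sequence $(n_k)$. For $V=V_0+\tau V_1$, each sum $\sum n_k\lambda_k$ is then a nonconstant analytic function of $\tau$. So the eigenvalues are rationally independent for some $\tau>0$.

For this $V$, Baire's theorem gives $W$ and $b$ with $B_{k,k+1}\ne0$ for all $k$. The pairs $(k,k+1)$ then form a non-resonant connectedness chain, which implies the Lie--Galerkin condition \cite[Section~4.1]{BCC24}.
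\end{proof}

Consider $H(u)=-\partial_x^2+V+uW_1+u^2W_2$ with $W_1+W_2=W$, and let $\psi_0\in\Sc_N$. By \cite{BCC24} and Theorem~\ref{thm:lower}, the set of projections on $\Lc_N$ attainable with bang-bang controls is exactly
\[
\{\xi\in\Lc_N:\|\xi\|<1\}\ \cup\ \{e^{-itH_0}\psi_0:t\ge0\}.
\]
The choice $B=\langle b,\cdot\rangle b$ gives, for every $\alpha\in(0,1)$, a system to which Corollary~\ref{cor} applies. So the exponents in Theorems~\ref{thm:lower} and~\ref{thm:upper} cannot be improved.

\subsection{The quantum bouncer}

Let $W(x)=e^{-(x-x_0)^2}$, and let $\mathsf H=-\partial_x^2+x$ denote the differential expression. Let $\phi(z,x)$ solve $\mathsf H\phi=z\phi$ with $\phi(z,0)=0$ and $\phi'(z,0)=1$. We use standard properties of the Airy function \cite[Chapter~9]{DLMF}. The numbers $-\lambda_k$ are its zeros, the functions $\phi_k=\phi(\lambda_k,\cdot)$ are normalized, and $\frac23\lambda_k^{3/2}=\pi k+O(1)$. To two decimals, the first four eigenvalues are $2.34$, $4.09$, $5.52$ and $6.79$.

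\begin{proof}[Proof of Theorem~\ref{thm:bouncer}]
Assumption~\ref{ass:2}(a) holds with $a=1$ and $\alpha=2/3$. If $\Pi_1\Upsilon^u_T\phi_2=\xi$, the leakage out of $\Lc_2$ is at most $\eps(\xi)$, while $\|\Pi_2\Upsilon_T^u\phi_2-e^{-iTH_0}\phi_2\|\ge\|\xi\|$. Theorem~\ref{thm:lower} with $N=2$ gives the lower bound.

For the upper bound we check the hypotheses of Theorem~\ref{thm:abstract} with $n=2$. Each $B_{kj}$ is an analytic function of $x_0$. It is not identically zero, since convolution with a Gaussian is injective. We exclude its zeros and $x_0=0$, so that all $B_{kj}\ne0$ and $W'(0)\ne0$. Since $\lambda_3<2\lambda_2-\lambda_1<\lambda_4$, the gap $\sigma=\lambda_2-\lambda_1$ lies in $\Xi_2$. Hence the Lie--Galerkin condition holds at order $2$.

\emph{Step 1: condition (i).} Following \cite{BL10}, we take $\Vc=D(H_0^{3/2})$. For $v\in\Vc$, both $v$ and $H_0v$ lie in $H^1_0$. So $h=\mathsf H(Wv)=WH_0v-2W'v'-W''v$ satisfies
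\[
\|e^{3x^2/4}h\|+\|e^{3x^2/4}h'\|\le C\|v\|_\Vc,\qquad h(0)=-2W'(0)v'(0).
\]
Integration by parts gives
\begin{equation}\label{ell}
\ell_0(z)v:=z^2\int_0^\infty\phi\,Wv=z\int_0^\infty\phi\,h=h(0)+\int_0^\infty(\phi'h'+x\phi h),
\end{equation}
where $\phi=\phi(z,\cdot)$. The functions $\lambda_k^{-1/2}\phi_k$ are orthonormal for the form $\int(\bar f'g'+x\bar fg)$. By Bessel's inequality,
\[
\lambda_k^{3/2}\langle\phi_k,Wv\rangle=\lambda_k^{-1/2}h(0)+a_k,\qquad\sum_k|a_k|^2\le C\|v\|_\Vc^2 .
\]
An interval $[x,x+1]$, $x\ge1$, contains $O(\sqrt x)$ eigenvalues. So $\sum_k\lambda_k^{-1}|\lambda_k-z|^{-2}$ is bounded for $|\im z|\ge1$, and (i) follows.

\emph{Step 2: the size of $\ell_0$.} Apply Gronwall's lemma to the Volterra equation comparing $\phi$ with $\sin(\sqrt z\,x)/\sqrt z$. For $x\ge0$, $\re z>0$ and $|z|\ge4$ it gives
\[
|z|^{1/2}|\phi|+|\phi'|\le2\exp\Big(x|\im\sqrt z|+\frac{x^2}{2|z|^{1/2}}\Big)\le2e^{x^2/2+|\im z|},
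\]
where we used $|\im\sqrt z|^2\le|\im z|$. By \eqref{ell}, $\ell_0$ is holomorphic there, with $\|\ell_0(z)\|\le Ce^{|\im z|}$.

\emph{Step 3: asymptotics in a sector.} Let $\mathcal C$ be the class of entire functions all of whose derivatives, including that of order zero, are $O(e^{-|x|^2/2})$ for $|\arg x|\le\pi/8$. It is stable under $\mathsf H$, and it contains $W\phi_j$ because $\phi_j$ is entire of order $3/2$. We claim that for $h\in\mathcal C$ the function $I_h(z)=\int_0^\infty\phi(z,x)h(x)dx$ is bounded on $S(\pi/8,4)$.

Put $\mathsf a_\pm(\zeta)=\operatorname{Ai}(e^{\pm i\pi/3}\zeta)$. Up to a constant factor independent of $z$,
\[
\phi(z,x)=\mathsf a_-(z)\mathsf a_+(z-x)-\mathsf a_+(z)\mathsf a_-(z-x).
\]
We have $|\mathsf a_\pm(\zeta)|\le Ce^{C|\zeta|^{3/2}}$ everywhere, and $|\mathsf a_\pm(\zeta)|\le C|\exp(\mp\frac23i\zeta^{3/2})|$ for $|\arg\zeta|\le\pi/4$, $|\zeta|\ge1$. In the integral of the first product, rotate the path to $\arg x=\pi/8$. If $|x|\le|z|/4$, then $|\arg(z-\tau x)|<\pi/4$ for $0\le\tau\le1$, so $\im(x\sqrt{z-\tau x})\ge0$ and
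\[
|\mathsf a_-(z)\mathsf a_+(z-x)|\le C\Big|\exp\Big(ix\int_0^1\sqrt{z-\tau x}\,d\tau\Big)\Big|\le C .
\]
If $|x|\ge|z|/4$, the product is at most $Ce^{C|x|^{3/2}}$. The second product is treated in the same way on $\arg x=-\pi/8$. This proves the claim.

Iterating the identity $zI_h=h(0)+I_{\mathsf Hh}$, we get $zI_h=h(0)+(\mathsf Hh)(0)/z+O(z^{-2})$. By \eqref{ell}, there are therefore real numbers $d_j$ such that, in this sector,
\[
\beta_j(z):=\ell_0(z)\phi_j=-2W'(0)+d_j/z+O(z^{-2}),\qquad j=1,2 .
\]

\emph{Step 4: condition (ii).} By Step 3, for a suitable real $\gamma$,
\[
\Theta(z)=\frac{\beta_1(z+\lambda_2)}{\beta_2(z+\lambda_2)}\Big(1+\frac\sigma z\Big)^\gamma=1+O(z^{-2}).
\]
For $\rho$ large, $\Gamma(z)=z^\gamma\prod_{l\ge0}\Theta(z+l\sigma)$ is holomorphic on $S(\pi/8,\rho)$, with $|\Gamma|\asymp|z|^\gamma$. By construction,
\[
\Gamma(z-\lambda_1)\beta_1(z)=\Gamma(z-\lambda_2)\beta_2(z).
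\]
Let $\ell(z)$ be $\ell_0(z)$ divided by this common value, on $S(\pi/16,\rho')$ with $\rho'$ large. Since $\ell_0(\lambda_k)=\lambda_k^2\langle\phi_k,B\,\cdot\rangle$, condition (ii) holds with $c_1=c_2=1$. Theorem~\ref{thm:abstract} with $N=1$ gives the upper bound.
\end{proof}

\section{Conclusions and perspectives}

Under the hypotheses of \cite{BCC24}, exact controllability in projections does not extend to the unit sphere. For the systems of Corollary~\ref{cor} and Theorem~\ref{thm:bouncer}, the time diverges near the sphere like a power of $\log1/\eps$ fixed by the growth of the eigenvalues.

For control potentials our upper bound covers only the two lowest levels of the bouncer. The reason is that a single function $\Gamma$ can balance two of the functions $\beta_j$, but in general not three. We do not know whether the lower bound is attained for more levels, or for compactly supported potentials. The constants in our two bounds do not match, and we have not estimated the number of switches. Finally, our controls depend on the initial state, and the time needed to realize a whole unitary matrix on $\Lc_N$ with leakage $\eps$ remains to be determined.

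\begin{thebibliography}{MGRW09}
\bibitem[AS05]{AS05} A.~Agrachev, A.~Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005).
\bibitem[BA82]{BA82} B.~Berndtsson, M.~Andersson, Henkin--Ramirez formulas with weight factors, \emph{Ann. Inst. Fourier} 32 (1982).
\bibitem[BBS21]{BBS21} I.~Beschastnyi, U.~Boscain, M.~Sigalotti, An obstruction to small-time controllability of the bilinear Schr\"odinger equation, \emph{J. Math. Phys.} 62 (2021).
\bibitem[BCC20]{BCC20} N.~Boussa\"id, M.~Caponigro, T.~Chambrion, Regular propagators of bilinear quantum systems, \emph{J. Funct. Anal.} 278 (2020).
\bibitem[BCC24]{BCC24} N.~Boussa\"id, M.~Caponigro, T.~Chambrion, On the controllability in projections for linear quantum systems, arXiv preprint, April 2024.
\bibitem[BCKL09]{BCKL09} K.~Beauchard, Y.~Chitour, D.~Kateb, R.~Long, Spectral controllability for 2D and 3D linear Schr\"odinger equations, \emph{J. Funct. Anal.} 256 (2009).
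\bibitem[BCS14]{BCS14} U.~Boscain, M.~Caponigro, M.~Sigalotti, Multi-input Schr\"odinger equation: controllability, tracking, and application to the quantum angular momentum, \emph{J. Differential Equations} 256 (2014).
\bibitem[BCT14]{BCT14} K.~Beauchard, J.-M.~Coron, H.~Teismann, Minimal time for the bilinear control of Schr\"odinger equations, \emph{Systems Control Lett.} 71 (2014).
\bibitem[BL10]{BL10} K.~Beauchard, C.~Laurent, Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control, \emph{J. Math. Pures Appl.} 94 (2010).
\bibitem[BMS82]{BMS82} J.~M.~Ball, J.~E.~Marsden, M.~Slemrod, Controllability for distributed bilinear systems, \emph{SIAM J. Control Optim.} 20 (1982).
\bibitem[BT79]{BT79} C.~A.~Berenstein, B.~A.~Taylor, A new look at interpolation theory for entire functions of one variable, \emph{Adv. Math.} 33 (1979).
\bibitem[Cha12]{Cha12} T.~Chambrion, Periodic excitations of bilinear quantum systems, \emph{Automatica} 48 (2012).
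\bibitem[CoS08]{CoS08} T.~Coulhon, A.~Sikora, Gaussian heat kernel upper bounds via the Phragm\'en--Lindel\"of theorem, \emph{Proc. London Math. Soc.} 96 (2008); arXiv:math/0609429.
\bibitem[CS18]{CS18} M.~Caponigro, M.~Sigalotti, Exact controllability in projections of the bilinear Schr\"odinger equation, \emph{SIAM J. Control Optim.} 56 (2018).
\bibitem[DLMF]{DLMF} F.~W.~J.~Olver et al. (eds.), \emph{NIST Digital Library of Mathematical Functions}.
\bibitem[Duc17]{Duc17} A.~Duca, Controllability of bilinear quantum systems in explicit times via explicit control fields, arXiv:1705.03564.
\bibitem[GS68]{GS68} I.~M.~Gelfand, G.~E.~Shilov, \emph{Generalized Functions}, Vol.~2, Academic Press, 1968.
\bibitem[HG26]{HG26} M.~Harutyunyan, S.~Gu\'erin, Multirobust control pulses designed by iterative quantum Kolmogorov--Arnold--Moser algorithm, arXiv:2611.07802.
\bibitem[JS72]{JS72} V.~Jurdjevic, H.~J.~Sussmann, Control systems on Lie groups, \emph{J. Differential Equations} 12 (1972).
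\bibitem[Lon27]{Lon27} D.~Lonigro, Rank-one quantum control in infinite dimensions with application to closed waveguides, arXiv:2612.48969.
\bibitem[MGRW09]{MGRW09} F.~Motzoi, J.~M.~Gambetta, P.~Rebentrost, F.~K.~Wilhelm, Simple pulses for elimination of leakage in weakly nonlinear qubits, \emph{Phys. Rev. Lett.} 103 (2009).
\bibitem[MS10]{MS10} P.~Mason, M.~Sigalotti, Generic controllability properties for the bilinear Schr\"odinger equation, \emph{Comm. Partial Differential Equations} 35 (2010).
\bibitem[NN12]{NN12} V.~Nersesyan, H.~Nersisyan, Global exact controllability in infinite time of Schr\"odinger equation: multidimensional case, arXiv:1201.3445.
\bibitem[Sus76]{Sus76} H.~J.~Sussmann, Some properties of vector field systems that are not altered by small perturbations, \emph{J. Differential Equations} 20 (1976).
\end{thebibliography}

\end{document}
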